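# Echo-Corrected Anti-Delay Protocols for Tracking a Moving Constrained Optimizer

Claude

*Autonomous unpublished manuscript*

***Abstract*— Scattering-based protocols steer a multiagent system to a fixed optimizer under arbitrary constant delays, but they trail a moving optimizer by a delay-dependent lag. This article asks whether the lag can be removed by a protocol that is time invariant, linear apart from gradient evaluations, and ignorant of the delays. We consider smooth strongly convex payoffs with bounded Hessians and a full-rank coupled equality constraint. When each link has the same delay in both directions, however long, bouncing signals along the links removes the lag to any order $q$. The asymptotic error is $O(\varepsilon^{q+1})$ for data drifting at rate $\varepsilon$. It is zero for quadratic payoffs with fixed Hessians and polynomial data of degree $q$. Each link carries $O(q\log q)$ vectors. On trees with direction-dependent delays, the remaining error for quadratic payoffs and constant-velocity data is minimax among all time-invariant protocols. We also prove an order barrier. A linear protocol that sends $m$ scalars across a cut and is stable for every delay tracks polynomials of degree at most $m$, or $m-1$ if $m$ is even. With a known delay bound, the limit is $2m-1$. Both limits are attained on a two-agent problem.**

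***Index Terms*— Communication delays, constrained optimization, order barrier, scattering transformation, time-varying optimization.**

## I. Introduction

Communication delays can destabilize a distributed optimization protocol. The scattering transformation [1] prevents this by making each delayed link passive. It was brought into distributed optimization in [2] and developed in [3]. Zou *et al.* [4] extended it to coupled equality constraints and to second-order, velocity-free, and integrator chain agents. These protocols never measure a delay, and the point to which the agents converge does not depend on the delays.

The application in [4] is rendezvous at an acoustic source. If the source moves, the independence from the delays is lost: the agents trail it by an amount that grows with the total delay in the network (Section VI). It is therefore natural to ask which motions an anti-delay protocol can follow exactly, and at what cost in communication.

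Without delays, moving optimizers and averages can be tracked by derivative feedforward [5], cascades [6], or internal models [7], [8]. Error bounds for dynamic average consensus under a common delay below a threshold are given in [9]. Predictors restore exact synchronization when the delays are available [10]. For unknown delays, the closest work is that of Barkai and Morărescu [11]. They show that periodic agreement trajectories of linear multiagent systems are fragile under arbitrarily small transmission delays, and they identify the compensation of unknown delays as a challenge.

Our approach is to use the link itself as a model of its delay. A signal that crosses a link one, three, five, or more times supplies equally spaced past values. These can be extrapolated to the present with weights that do not depend on the spacing. Such extrapolators are not passive, so we keep them outside every feedback loop. The contributions are as follows.

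1. Unlike [2]–[4], our protocol tracks a moving constrained optimizer to any prescribed order when each link has equal delays in its two directions. Unlike [5]–[10], it allows unknown, heterogeneous, arbitrarily long delays. For static problems it converges exponentially without any symmetry of the delays (Theorem 1).
2. On trees with direction-dependent delays, we compute the remaining error for quadratic payoffs and constant-velocity data. No time-invariant protocol, even a nonlinear one, has a smaller worst case (Theorem 2).
3. We determine the highest polynomial degree that a linear protocol can track across a cut of given width. Requiring stability for all delays roughly halves this degree. The bound shows that our communication cost on trees is optimal in $q$ up to a logarithmic factor. We also show that no linear protocol tracks a sinusoid over an interval of delays, which extends the fragility found in [11] (Theorem 3).

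Several ingredients are borrowed. The layered design is a form of defect correction [12] and is related to the cascade in [6]. Its dyadic bookkeeping is that of [13]. Round-trip cancellation of one-way effects is standard in frequency transfer [14]. The shifting argument in Theorem 2 comes from clock synchronization [15], [16], and the sign argument in Theorem 3 is modeled on Dahlquist's first barrier [17].

Sections II and III give preliminaries and the problem. Section IV develops and analyzes the protocol. Section V treats asymmetric delays and the barrier. Section VI works an example, and Section VII concludes.

*Notations:* The Laplace variable is $p$, and $\|\cdot\|$ is the Euclidean or induced norm. A symbol without its agent or link index denotes the stacked vector. The two halves of $y\in\mathbb C^{2(d+l)}$ are $y'$ and $y''$. For a quantity indexed by layers, $\delta X^k=X^k-X^{k-1}$, with $X^0=0$.

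## II. Preliminaries

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,n\}$, with weights $a_{ij}=a_{ji}>0$ on its links, neighbor sets $\mathcal N_i$, and Laplacian $L$. Transmission from $j$ to $i$ applies the delay $(D_{ij}f)(t)=f(t-T_{ij})$. The delays are *symmetric* if $T_{ij}=T_{ji}$ on each link. Different links may still have different delays.

Define the *echo operator*

$$E_{ij}^m=D_{ij}\sum_{r=0}^{m-1}\binom{2r}{r}4^{-r}(1-D_{ij}D_{ji})^r. \tag{1}$$

It is realized by passing a signal across the link $2m-1$ times and taking a fixed linear combination of its $m$ arrivals at $i$. Its transfer function equals $1$ at $p=0$. The sum in (1) is a Taylor polynomial of $w^{-1/2}$ at $w=1$, evaluated at the round trip. Hence

$$E_{ij}^m(p)=1+O(p^m)\quad\text{if }T_{ij}=T_{ji}. \tag{2}$$

For $\alpha>0$, put $\|f\|_t^2=\int_0^te^{-2\alpha(t-\tau)}\|f(\tau)\|^2d\tau$. Call $G(p)$ *$\alpha$-stable* if it is analytic on $\operatorname{Re}p\ge-2\alpha$ and is $O(1/|p|)$ at infinity there. By the Paley–Wiener theorem, its inverse transform $\check G$ satisfies $e^{2\alpha t}\check G\in\mathcal L_2$. Plancherel's theorem and the Cauchy–Schwarz inequality then give

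$$\|\check G\|_t\le Ce^{-\alpha t},\qquad \|\check G*f\|_t\le\sup_{\operatorname{Re}p=-\alpha}\|G(p)\|\,\|f\|_t,\qquad \|(\check G*f)(t)\|\le C\|f\|_t. \tag{3}$$

## III. Problem Description

### A. Time-Varying Constrained Optimization

Agent $i$ is an integrator chain

$$x_i^{(h_i)}=u_i,\qquad x_i\in\mathbb R^d,\quad h_i\ge1, \tag{4}$$

and measures only $x_i$. This covers the three agent types of [4]. It owns a payoff $g_i(z,t)$, a constant matrix $A_i\in\mathbb R^{l\times d}$, and a vector $b_i(t)$. All agents should follow

$$z^*(t)=\arg\min_z\Big\{\sum_ig_i(z,t):\ \sum_iA_iz=\sum_ib_i(t)\Big\}. \tag{5}$$

*Assumption 1:* The graph is connected, and the delays are constant and positive.

*Assumption 2:* The functions $g_i$ and $b_i$ are smooth, and $\omega I\le\nabla_z^2g_i\le\bar\omega I$ for some $0<\omega\le\bar\omega$.

*Assumption 3:* The matrix $A=\sum_iA_i$ has full row rank. The unconstrained case $l=0$ is allowed.

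We consider two kinds of moving data.

- The data are *polynomial of degree $q$* if $\nabla g_i(z,t)=H_iz-c_i(t)$, where $H_i$ is constant and $c_i,b_i$ are polynomials of degree at most $q$.
- The data are *slow with rate* $\varepsilon\in(0,1]$ if $g_i(z,t)=\hat g_i(z,\varepsilon t)$ and $b_i(t)=\hat b_i(\varepsilon t)$. Here $\nabla\hat g_i$, $\hat b_i$, and each of their derivatives are bounded uniformly in time for $z$ in compact sets.

### B. Admissible Protocols

*Definition 1:* A protocol is *linear* if each agent runs a finite-dimensional real linear time-invariant system whose coefficients do not depend on the delays. Its inputs are $x_i$, $b_i$, the received signals, and the values of $\nabla g_i(\cdot,t)$ at finitely many linear functions of its state. The *width* of a directed link is the number of scalar signals that it carries.

The protocols of [4] are linear. Schemes that time a round trip and then tune a predictor are not. Throughout, initial conditions consist of the agents' states and arbitrary square-integrable initial contents of the channels.

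## IV. Main Results

### A. Echo-Corrected Protocol Development

For $y=\operatorname{col}(s,\lambda,\beta,\mu)\in\mathbb R^{2(d+l)}$, define

$$F_i(y,t)=\operatorname{col}\big(\nabla g_i(s,t)+A_i^{\mathrm T}\lambda,\ b_i(t)-A_is,\ 0,\ 0\big),$$

$$J=\begin{bmatrix}I&I\\-I&0\end{bmatrix},\qquad P_{ij}=a_{ij}J(I+a_{ij}J)^{-1}.$$

Fix $q\ge1$, and let $\kappa(k)$ be the largest power of two dividing $k$. Agent $i$ runs layers $k=1,\dots,q+1$:

$$\frac{d}{dt}\delta y_i^k=-F_i(y_i^k,t)+\sum_{j\in\mathcal N_i}\gamma_{ij}^k, \tag{6a}$$

$$\gamma_{ij}^k=P_{ij}(\psi_{ij}^k-y_i^k),\qquad\phi_{ij}^k=\psi_{ij}^k-2\gamma_{ij}^k, \tag{6b}$$

$$\psi_{ij}^k=D_{ij}\,\delta\phi_{ji}^k+e_{ij}^{k-1}, \tag{6c}$$

$$e_{ij}^k=e_{ij}^{k-\kappa(k)}+E_{ij}^{2\kappa(k)}\big(\phi_{ji}^k-\phi_{ji}^{k-\kappa(k)}\big),\qquad k\le q. \tag{6d}$$

All signals of layer $0$ vanish. Here $\phi$ and $\psi$ are the outgoing and incoming waves, and $e_{ij}^k$ estimates the present value of $\phi_{ji}^k$. Layer $1$ is the closed loop of [4] with unit velocity gain, written in its composite variable $s_i$ and with waves scaled by $\sqrt2$. For $q=1$ and symmetric delays, the second layer receives

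$$\psi_{ij}^2(t)=\phi_{ji}^2(t-T_{ij})+\tfrac12\big[\phi_{ji}^1(t-T_{ij})-\phi_{ji}^1(t-3T_{ij})\big].$$

Choose a proper rational controller $C_i$ that internally stabilizes $p^{-(h_i+q+1)}$, for instance by pole placement, and set

$$u_i=C_i(p)\,p^{-(q+1)}(s_i^{q+1}-x_i). \tag{7}$$

The transfer function $W_i$ from $s_i^{q+1}$ to $x_i$ is then stable and strictly proper, with $W_i=1+O(p^{q+1})$.

This protocol is linear. Its solutions exist for all $t\ge0$ by the method of steps, since $F_i$ is globally Lipschitz in $y$. The pair $E^m_{ij},E^m_{ji}$ uses $2m-1$ channels in each direction. The number of vectors in $\mathbb R^{2(d+l)}$ carried by a directed link is therefore

$$q+1+\sum_{k=1}^q(4\kappa(k)-1)\le1+4q(1+\log_2q). \tag{8}$$

The inequality holds because each power of two not exceeding $q$ contributes at most $q$ to $\sum_k\kappa(k)$.

### B. The Linear Part

Collect the data and the nonlinearity in

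$$v_i(s_i,t)=\operatorname{col}\big(\bar\omega s_i-\nabla g_i(s_i,t),\ -b_i(t)\big),\qquad v^k=v(s^k,t)\quad(k\ge1).$$

The map $v$ is $(\bar\omega-\omega)$-Lipschitz in $s$. For $X=(y,\psi)$, with $\gamma,\phi$ given by (6b), let $M(p)X$ have the node rows and channel rows

$$py_i+\operatorname{col}(\bar\omega s_i+A_i^{\mathrm T}\lambda_i,-A_is_i,0,0)-\sum_j\gamma_{ij},\qquad \psi_{ij}-e^{-pT_{ij}}\phi_{ji}. \tag{9}$$

Put $M_0=M(0)$, and let $B$ insert $v$ into the $(s,\lambda)$ rows. For zero initial conditions, (6) reads

$$M\,\delta X^k=Bv^k-M_0X^{k-1}+\rho^{k-1}, \tag{10}$$

where $\rho^k$ has channel entries $e_{ij}^k-\phi_{ji}^k$ and zero node entries.

Unrolling (6d) gives $\rho^k=\sum_{j\le k}\rho_{kj}(p)\delta X^j$. The matrices $\rho_{kj}$ are entire, are bounded on every right half-plane, and vanish at $0$. For symmetric delays,

$$\rho_{kj}(p)=O(p^{k+2-j}). \tag{11}$$

Indeed, (6d) splits $\{1,\dots,k\}$ into blocks $(\bar k-\kappa(\bar k),\bar k]$, each with $k-\bar k<\kappa(\bar k)$. If $j$ lies in such a block, then $k+2-j\le2\kappa(\bar k)$, and (2) applies.

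*Lemma 1:* Under Assumptions 1–3, the following hold for arbitrary delays and all sufficiently small $\alpha>0$.

1. On $\operatorname{Re}p\ge-2\alpha$, the matrix $M^{-1}$ is analytic except for at most a simple pole at $0$. At infinity it is bounded, and its $y$ rows are $O(1/|p|)$.
2. The equation $M_0X=Bv$ is solvable for every $v$, and all its solutions have the same $s$ component, denoted $\Gamma v$. The vector $s^*=1_n\otimes z^*$ satisfies $s^*=\Gamma v(s^*,t)$.
3. The restriction of $M^{-1}$ to $\operatorname{range}M_0$ is analytic at $0$. The $s$ component $G$ of $M^{-1}B$ satisfies $G(0)=\Gamma$. Its block $G_s$ acting on the $s$ rows has norm at most $1/\bar\omega$ on $\operatorname{Re}p\ge0$.

*Proof:* Put $r_{ij}=\psi_{ij}-\gamma_{ij}$. Then $\gamma_{ij}=a_{ij}J(r_{ij}-y_i)$, $\psi=r+\gamma$, and $\phi=r-\gamma$. Let $MX$ have node part $f$ and channel part $\tilde f$. Taking the inner product of the node rows with $y$ gives

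$$\operatorname{Re}p\,\|y\|^2+\bar\omega\|s\|^2+\sum_{i}\sum_{j\in\mathcal N_i}a_{ij}\|r_{ij}'-y_i'\|^2+\tfrac14\big(\|\phi\|^2-\|\psi\|^2\big)=\operatorname{Re}\langle y,f\rangle. \tag{12}$$

For $\operatorname{Re}p\ge0$, the channel rows give $\|\phi\|^2\ge(1+2T_{\min}\operatorname{Re}p)\|\psi-\tilde f\|^2$. Thus $M$ is invertible for $\operatorname{Re}p>0$, and $\|M^{-1}\|\le C/\operatorname{Re}p$ for $0<\operatorname{Re}p\le1$. Since $M^{-1}$ is meromorphic, its pole at $0$ is at most simple.

Now let $p\ne0$ be imaginary and $MX=0$. By (12), $s=0$ and $r'_{ij}=y_i'$, so $\gamma''=0$. The node rows give $y''=0$, whence $\gamma_{ij}'=a_{ij}r_{ij}''$. With $\zeta_{ij}=e^{-pT_{ij}}$, the two halves of the channel rows become

$$\gamma_{ij}'=\zeta_{ij}\gamma_{ji}',\qquad2\gamma_{ij}'=\zeta_{ij}y_j'-y_i'.$$

If $\zeta_{ij}\zeta_{ji}\ne1$, the first relation, used in both directions, gives $\gamma_{ij}'=0$. If $\zeta_{ij}\zeta_{ji}=1$, the second gives $\gamma_{ij}'=-\zeta_{ij}\gamma_{ji}'$, and again $\gamma_{ij}'=0$. The $\lambda$ rows now give $\lambda=0$, so $X=0$.

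Next, $\phi_{ij}=(I-2P_{ij})\psi_{ij}+2P_{ij}y_i$. The eigenvalues of $J$ are $e^{\pm\mathrm i\pi/3}$, so $I-2P_{ij}=(I-a_{ij}J)(I+a_{ij}J)^{-1}$ has spectral radius below one. For small $\alpha$, the channel rows can therefore be solved for $\psi$ with uniform bounds on $\operatorname{Re}p\ge-2\alpha$. The Schur complement is $pI+O(1)$, which gives the estimates at infinity. Only finitely many poles lie in this half-plane, so decreasing $\alpha$ proves 1).

At $p=0$, the channel rows say $r_{ij}=r_{ji}$ and $\gamma_{ij}=-\gamma_{ji}$. Equivalently, $\gamma_{ij}=\frac12a_{ij}J(y_j-y_i)$. The second halves of the node rows force all $y_i'$ to equal a common $\operatorname{col}(z,\lambda)$. The first halves form a Laplacian system for $y''$, which is solvable exactly when

$$\operatorname{col}(n\bar\omega z+A^{\mathrm T}\lambda,\,-Az)=\sum_iv_i. \tag{13}$$

By Assumption 3, this determines $(z,\lambda)$ uniquely. For $v=v(s^*,t)$, the optimality conditions of (5) give $z=z^*$. This proves 2).

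Finally, $M^{-1}M_0=I-M^{-1}(M-M_0)$ is analytic at $0$. Together with 2), this gives $G(0)=\Gamma$. The bound on $G_s$ follows from (12) with forcing in the $s$ rows only. □

*Lemma 2:* Under Assumptions 1–3, every solution of (6) satisfies

$$\delta s^k=\sum_{j\le k}\check G_{kj}*\delta v^j+o^k. \tag{14}$$

Here $G_{kk}=G$, the term $o^k$ depends only on the initial conditions, and all $G_{kj}$ and the transforms of all $o^k$ are $\alpha$-stable. For symmetric delays,

$$G_{kj}(p)=O(p^{k-j}),\qquad\sum_{k=j}^{q+1}G_{kj}(p)=\Gamma+O(p^{q+2-j}). \tag{15}$$

*Proof:* Regard the $v^k$ as inputs of a causal linear system. Both an impulsive input and an initial condition contribute to the right side of (10) a term that is entire and bounded on right half-planes.

We claim that each resulting $\delta X^k$ has at most a simple pole at $0$, with residue in $\ker M_0$. If this holds for the layers below $k$, then $M_0X^{k-1}$ and $\rho^{k-1}$ are analytic at $0$. The claim follows for layer $k$, because $MM^{-1}=I$ forces the residue of $M^{-1}$ to map into $\ker M_0$. By Lemma 1, vectors in $\ker M_0$ have zero $s$ component. The same induction shows that $\delta X^k$ is bounded at infinity, with $\delta s^k=O(1/|p|)$. This proves (14) and the stability assertions.

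For (15), take zero initial conditions, $v^k=0$ for $k<j$, and a constant transform $v^k=v$ for $k\ge j$. The defect $\Delta^k=Bv-M_0X^{k-1}$ lies in $\operatorname{range}M_0$. For $k\ge j$, (10) gives

$$\delta X^k=M^{-1}(\Delta^k+\rho^{k-1}),\qquad\Delta^{k+1}=(M-M_0)\delta X^k-\rho^{k-1}.$$

Suppose $\Delta^k=O(p^{k-j})$ and $\delta X^r=O(p^{r-j})$ for $j\le r<k$, as is true for $k=j$. By (11), $\rho^{k-1}=O(p^{k+1-j})$. Parts 1) and 3) of Lemma 1 then give $\delta X^k=O(p^{k-j})$, and hence $\Delta^{k+1}=O(p^{k+1-j})$. This proves the first estimate by induction.

At the last layer, $M_0X^{q+1}=Bv+O(p^{q+2-j})$. The $s$ component of any $X$ is a fixed linear function of $M_0X$, so the second estimate follows. □

### C. Tracking Performance

*Theorem 1:* Under Assumptions 1–3, protocol (6), (7) has the following properties for every initial condition and every agent $i$.

1. For constant data and arbitrary delays, $x_i(t)\to z^*$ exponentially.
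2. For polynomial data of degree $q$ and symmetric delays, $x_i(t)-z^*(t)\to0$ exponentially.
3. For slow data and symmetric delays,
$$\limsup_{t\to\infty}\|x_i(t)-z^*(t)\|\le C\varepsilon^{q+1}.$$

The constant $C$ depends on the network, the delays, the protocol, and the bounds on the data. It does not depend on $\varepsilon$ or on the initial condition.

*Proof:* *Step 1: Comparison.* The function $G_s$ is continuous on $\operatorname{Re}p\ge-2\alpha$ and vanishes at infinity. By Lemma 1, we may decrease $\alpha$ until

$$\vartheta:=(\bar\omega-\omega)\sup_{\operatorname{Re}p=-\alpha}\|G_s(p)\|<1$$

and every $W_i$ is $\alpha$-stable. Suppose that functions $\bar s^k$ and $\bar v^k=v(\bar s^k,t)$ have at most polynomial growth on $\mathbb R$, that $\bar s^{q+1}=s^*$, and that

$$\Big\|\delta\bar s^k(t)-\sum_{j\le k}\int_0^\infty\check G_{kj}(\tau)\,\delta\bar v^j(t-\tau)\,d\tau\Big\|\le\eta\quad\text{for all }t,k. \tag{16}$$

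The part of each integral with $\tau>t$ is $O(e^{-2\alpha t})$. Subtracting from (14) and using (3), we obtain

$$(1-\vartheta)\|s^k-\bar s^k\|_t\le C\sum_{j<k}\|s^j-\bar s^j\|_t+C\eta+C'e^{-\alpha t},$$

where only $C'$ depends on the initial condition and on $\bar s$. Induction gives $\|s^{q+1}-s^*\|_t\le C\eta+C'e^{-\alpha t}$.

Up to an exponentially decaying term, $x_i-z^*$ equals $W_i(s_i^{q+1}-z^*)-(1-W_i)z^*$. Since $(1-W_i)/p^{q+1}$ is stable and strictly proper, (3) yields

$$\|x_i(t)-z^*(t)\|\le C\Big(\eta+\sup\|(z^*)^{(q+1)}\|\Big)+C'e^{-\alpha t}. \tag{17}$$

*Step 2: Constant data.* Choose $X^*$ with $M_0X^*=Bv(s^*)$. Setting every layer equal to $X^*$ gives a constant solution of (6). Letting $t\to\infty$ in its representation (14) shows that $\bar s^k=s^*$ satisfies (16) with $\eta=0$. This proves 1).

*Step 3: Slow data.* Express the data in the slow time $\tau=\varepsilon t$. We seek $S^k=\sum_{r=0}^q\varepsilon^rS_r^k(\tau)$ such that, with $V^k=v(S^k,\tau)$ for $k\ge1$,

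$$\delta S^k=\sum_{j\le k}G_{kj}(\varepsilon\partial_\tau)\,\delta V^j\pmod{\varepsilon^{q+1}}. \tag{18}$$

Here each $G_{kj}$ stands for its Taylor series at $0$.

By (15), the sum of the first $k$ equations has the form $S^k=\Gamma V^k+\varepsilon(\cdots)$. At order zero it is solved by $S_0^k=s^*$. At order $r\ge1$, it prescribes $\Lambda S_r^k$ in terms of lower-order coefficients and their derivatives, where

$$\Lambda(\tau)=I-\Gamma\,\partial_sv(s^*,\tau),\qquad\|I-\Lambda\|\le1-\omega/\bar\omega.$$

Thus $\Lambda$ is uniformly invertible. Strong convexity and the implicit function theorem show that $s^*$ and each of its $\tau$-derivatives are bounded. Hence (18) has a solution whose coefficients have the same property.

We claim that $\delta S^k$ and $\delta V^k$ are divisible by $\varepsilon^{k-1}$. This is trivial for $k=1$. If it holds below $k$, then (15) gives $\delta S^k=G(\varepsilon\partial_\tau)\delta V^k$ modulo $\varepsilon^{k-1}$. A lowest nonzero coefficient of $\delta S^k$ of order less than $k-1$ would lie in $\ker\Lambda$, which is impossible. This proves the claim for $\delta S^k$, and therefore for $\delta V^k$.

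Now sum (18) over all layers. The claim and the second estimate in (15) give

$$S^{q+1}=\Gamma v(S^{q+1},\tau)\pmod{\varepsilon^{q+1}}.$$

Since $\Lambda$ is invertible, all coefficients of $S^{q+1}$ of positive order vanish. Thus $S^{q+1}=s^*$.

Set $\bar s^k(t)=S^k(\varepsilon t)$. The kernels $\check G_{kj}$ have finite absolute moments of every order, so Taylor's theorem turns (18) into (16) with $\eta=O(\varepsilon^{q+1})$. Also $(z^*)^{(q+1)}=O(\varepsilon^{q+1})$. Now (17) proves 3).

*Step 4: Polynomial data.* Repeat the algebra of Step 3 with $\tau=t$, treating $\varepsilon$ as a formal parameter that is finally set to $1$. The equations are now linear with constant coefficients. Each term of order $r$ is therefore a constant matrix times the $r$th derivative of $(c,b)$, and all terms of order above $q$ vanish. Hence (16) holds with $\eta=0$. Since $z^*$ is a polynomial of degree at most $q$, (17) proves 2). □

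*Remark 1:* The protocol uses $q+1$ gradient values per agent. It needs no Hessians, no time derivatives of the data, and no knowledge of $n$, $\omega$, $\bar\omega$, or the delays. Applying a separate echo operator of order $q+1$ to every layer would cost order $q^2$ vectors per link. The dyadic rule (6d) saves bandwidth because the later increments are small and need less extrapolation.

## V. Extensions

### A. Direction-Dependent Delays

Write $\theta_{ij}=T_{ij}+T_{ji}$ for the round-trip delay. Suppose there are numbers $\sigma_i$ such that

$$T_{ij}=\tfrac12\theta_{ij}+\sigma_i-\sigma_j. \tag{19}$$

Such numbers always exist on a tree. Let $z^\sigma(t)$ solve (5) with the data of each agent $j$ evaluated at time $t+\sigma_j$.

For polynomial data of degree one, $z^*$ is linear in the data. We may then write $\dot z^*=\sum_j\nu_j$, where $\nu_j$ is the contribution of $(\dot c_j,\dot b_j)$.

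*Theorem 2:* Let Assumptions 1–3 and (19) hold.

1. Parts 2) and 3) of Theorem 1 hold for the error $x_i(t+\sigma_i)-z^\sigma(t)$. In particular, for polynomial data of degree one,
$$x_i(t)-z^*(t)\to\xi_i(\sigma):=\sum_j(\sigma_j-\sigma_i)\nu_j. \tag{20}$$
2. Fix a tree, its round-trip delays, and polynomial data of degree one up to their constant terms. Consider any protocol in which each agent is a time-invariant, possibly nonlinear, system driven by its current data and received signals. Over all one-way delays with these round trips, all constant terms, and all initial conditions, the supremum of $\limsup_t\|x_i-z^*\|$ is at least $\sup_\sigma\|\xi_i(\sigma)\|$. Protocol (6), (7) attains this value for every agent.

*Proof:* Add a constant to $\sigma$ so that all $\sigma_i\ge0$, and replace every signal $f(t)$ at agent $i$ by $f(t+\sigma_i)$. The result solves (6), (7) with the symmetric delays $\theta_{ij}/2$ and shifted data. Shifting preserves the polynomial degree and the bounds on slow data, so Theorem 1 applies. For degree one, $z^\sigma(t-\sigma_i)=z^*(t)+\xi_i(\sigma)$. This proves 1).

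For 2), take a solution of the competing protocol with the symmetric delays $\theta_{ij}/2$, and let $\tilde x_i=x_i-z^*$ be its error. Let $\sigma$ be admissible, meaning that $|\sigma_i-\sigma_j|<\theta_{ij}/2$ on each link. Normalize it so that all $\sigma_j\le0$, and replace each signal $f(t)$ at agent $j$ by $f(t-\sigma_j)$.

By time invariance, this is a solution with delays (19), and only the constant terms of the data have changed. Its error at agent $i$ and time $t+\sigma_i$ is $\tilde x_i(t)+\xi_i(\sigma)$. The vector $-\sigma$ is also admissible and gives $\tilde x_i(t)-\xi_i(\sigma)$. By the triangle inequality, one of the two upper limits is at least $\|\xi_i(\sigma)\|$. Attainment follows from (20). □

*Remark 2:* Part 2) also covers protocols that time round trips with unsynchronized local timers. Some information about the asymmetry, such as a common clock, is thus necessary for exact tracking.

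### B. An Order Barrier

Fix a quadratic instance in which $(c_1,b_1)$ is a constant vector times a scalar signal $a(t)$, and all other $c_i,b_i$ vanish. Choose the vector so that one coordinate of $z^*(t)$ equals $a(t)$.

Partition the agents into nonempty sets $\mathcal V_1\ni1$ and $\mathcal V_2$. Give every link across this cut the delay $T$ in both directions, and keep the other delays fixed. Let $m\ge1$ be the total width from $\mathcal V_1$ to $\mathcal V_2$. Fix an agent in $\mathcal V_2$. A protocol *tracks* $a$ if, from zero initial conditions, the error in the chosen coordinate of this agent tends to zero. Complex signals are understood through their real and imaginary parts.

*Theorem 3:* The following hold for every linear protocol.

1. If it tracks $e^{p_0t}$, with $\operatorname{Re}p_0\ge0$, for all $T$ in an open interval, then $p_0=0$.
2. If it tracks $t^q$ for all $T$ in an open interval, then $q\le2m-1$.
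3. If, in addition to the hypothesis of 2), its unforced closed loop has no exponentially growing solution for any $T>0$, then
$$q\le\begin{cases}m,&m\text{ odd},\\m-1,&m\text{ even}.\end{cases}$$

For two agents with $g_1=\frac12(z-2a(t))^2$, $g_2=\frac12z^2$, and no constraint, both bounds are attained for every $m$. The bound in 3) is attained with exponential stability and tracking for all $T>0$. The bound in 2) is attained with these properties on any prescribed bounded range of delays.

*Proof:* *Step 1: The transfer function.* Put $w=e^{-2pT}$. Eliminating the variables on each side of the cut leaves an $m\times m$ loop matrix $wU(p)$. The transfer function from $a$ to the chosen output is therefore

$$e^{-pT}\,U_2(p)\big(I-wU(p)\big)^{-1}U_1(p)=\frac{e^{-pT}N(p,w)}{\chi(p,w)}. \tag{21}$$

Here $\chi$ is the determinant of the closed-loop equations. It equals $\det(I-wU)$ times the determinants of the two disconnected sides, so $\chi(p,0)\not\equiv0$. The functions $N$ and $\chi$ are polynomials in $w$ of degrees at most $m-1$ and $m$. By Cramer's rule, their coefficients are entire in $p$ and real on the real axis.

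If a signal tends to zero and its Laplace transform is meromorphic, the transform has no pole in $\operatorname{Re}p\ge0$. Tracking $t^qe^{p_0t}$ therefore implies

$$e^{-pT}N-\chi=O\big((p-p_0)^{q+1}\big)\,\chi\qquad\text{at }w=e^{-2pT}. \tag{22}$$

*Step 2: Nonzero modes.* Divide $N$ and $\chi$ by the largest power of $p-p_0$ common to all their coefficients. Then (22) gives $\zeta N(p_0,\zeta^2)=\chi(p_0,\zeta^2)$ for $\zeta=e^{-p_0T}$. If $p_0\ne0$, this holds for infinitely many $\zeta$. One side is an odd polynomial and the other is even, so both vanish identically. This contradicts the normalization and proves 1).

*Step 3: Moment conditions.* Let $p_0=0$. Write $\chi=\sum_rp^r\chi_r(w)$ and $N=\sum_rp^rN_r(w)$, and let $r$ be the least index with $\chi_r\not\equiv0$. Put $Q=q+1$ if $\chi_r(1)\ne0$, and $Q=q+2$ otherwise. By (22), the entire function

$$\Phi(p,x)=e^{-x}N(p,e^{-2x})-\chi(p,e^{-2x})$$

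satisfies $\Phi(p,pT)=O(p^{r+Q})$ for an interval of $T$. Its homogeneous parts of degree below $r+Q$ must therefore vanish. The coefficient of $p^r$ gives

$$N_r(e^{-2x})=e^x\chi_r(e^{-2x})+O(x^Q). \tag{23}$$

Substitute $u=\tanh x$, so that $e^x=(1+u)(1-u^2)^{-1/2}$, and define the nonzero real polynomial

$$\varrho(u)=(1+u)^m\chi_r\Big(\frac{1-u}{1+u}\Big)=\sum_{k=0}^m\varrho_ku^k.$$

Multiplying (23) by $(1+u)^{m-1}$ shows that $\varrho(u)(1-u^2)^{-1/2}$ agrees to order $O(u^Q)$ with a polynomial of degree below $m$. Now $(1-u^2)^{-1/2}=\int(1-\xi u)^{-1}d\mathfrak m(\xi)$, where $d\mathfrak m=d\xi/(\pi\sqrt{1-\xi^2})$ on $(-1,1)$. Reading off the coefficients of $u^m,\dots,u^{Q-1}$ gives

$$\int\xi^j\sum_{k=0}^m\varrho_k\xi^{m-k}\,d\mathfrak m(\xi)=0,\qquad0\le j<Q-m. \tag{24}$$

A nonzero polynomial is not orthogonal to itself. Hence $Q\le2m$, which proves 2).

*Step 4: Stability for all delays.* We claim that $\chi_r$ has no root in $|w|<1$. Suppose it has one. The polynomials $\chi(p,\cdot)/p^r$ converge to $\chi_r$ as $p\to0$, and $\chi(p,0)\ne0$ for small $p\ne0$. On a sufficiently small semicircle $|\arg p|\le\pi/2$ centered at $0$, we can therefore choose a continuous root $w(p)$ with $0<|w(p)|<1$.

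Write $w(p)=e^{-\ell(p)}$ with $\ell$ continuous. Then $\operatorname{Re}\ell>0$, so $\arg\ell-\arg p$ has opposite signs at the two ends of the semicircle. At some interior point, $T=\ell(p)/(2p)$ is real and positive. For this delay, $\chi(p,e^{-2pT})=0$ with $\operatorname{Re}p>0$, which gives an exponentially growing solution. This contradiction proves the claim.

It follows that $\varrho$ has no root in $\operatorname{Re}u>0$. Factoring it into real linear and quadratic factors shows that its nonzero coefficients have one sign. The even moments of $\mathfrak m$ are positive, and the odd moments vanish. Thus (24) for both $j=0$ and $j=1$ would force $\varrho=0$. Hence $Q\le m+1$ and $q\le m$.

If $q=m$, then $Q=q+1$, so $\varrho_0=\chi_r(1)\ne0$. Equation (24) for $j=0$ then requires $\int\xi^md\mathfrak m=0$, so $m$ is odd. This proves 3).

*Step 5: Attainment.* Let both agents filter every received signal by $1/(1+\tau_0p)$, with $\tau_0>0$, and now put

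$$\zeta=\frac{e^{-pT}}{1+\tau_0p},\qquad w=\zeta^2,\qquad u=\frac{1-w}{1+w}=O(p).$$

Since $2\zeta/(1+w)=\sqrt{1-u^2}$ near $p=0$, any $R(u)=(1-u^2)^{-1/2}+O(u^{q+1})$ gives

$$\zeta\,\frac{2R(u)}{1+w}=1+O(p^{q+1}). \tag{25}$$

For 3), take the Taylor polynomial of $(1-u^2)^{-1/2}$ through degree $m-1$. Its error is $O(u^{m+1})$ for odd $m$ and $O(u^m)$ for even $m$. For 2), take $R=\frac1m\sum_{j=1}^m(1-\xi_ju)^{-1}$ with $\xi_j=\cos\frac{(2j-1)\pi}{2m}$. Gauss–Chebyshev quadrature is exact through degree $2m-1$, so the error is $O(u^{2m})$.

In both cases, $2R/(1+w)$ is a rational function of $w$ that is regular at $0$, with numerator degree below $m$ and denominator degree at most $m$. A companion realization writes it as $U_2(I-wU)^{-1}U_1$, where $U$ is a constant $m\times m$ matrix and $\det(I-wU)$ is proportional to the denominator.

Agent 1 reads $a=-\frac12\nabla g_1(0,t)$ and sends $U_1a$ plus $U$ times the filtered return. Agent 2 returns its filtered arrival and applies $U_2$ to it, which realizes (25). The two agents follow $a$ and this output, respectively, through controllers of the form (7).

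The echo loop is a retarded system, so it is exponentially stable if it has no characteristic root with $\operatorname{Re}p\ge0$. For the Taylor choice, such a root would require $\zeta^2=-1$. This is impossible, because $\zeta=1$ at $p=0$ and $|\zeta|<1$ elsewhere in that half-plane.

For the quadrature choice, such a root would require $\zeta^2=(\xi_j-1)/(\xi_j+1)<0$ for some $j$. This bounds $|\tau_0p|$. If roots persisted as $T/\tau_0\to0$, a limit point of $1+\tau_0p$ would be purely imaginary while having real part at least $1$. A sufficiently large $\tau_0$ therefore gives stability on any bounded range of delays. □

*Remark 3:* On a tree, every link is a cut. For fixed $d$ and $l$, the least width that permits exact tracking of degree $q$, without growing modes and under all symmetric delays, thus lies between $q$ and $O(q\log q)$. This growth is caused by not knowing the delay. If $T$ is known in the two-agent problem, one scalar suffices for every $q$, since the receiver can apply a stable filter equal to $e^{pT}+O(p^{q+1})$.

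## VI. Worked Example

The following values are computed analytically. Take the five-agent tree and the delays of [4]:

| Link $(i,j)$ | $(1,2)$ | $(2,3)$ | $(1,4)$ | $(4,5)$ |
|---|---|---|---|---|
| $T_{ij}$ | 0.2 | 0.4 | 0.4 | 0.5 |
| $T_{ji}$ | 0.1 | 0.2 | 0.2 | 0.3 |

Add a common latency $T_0\ge0$ to all eight delays. Let $g_i=\frac12\|z-\nu t\|^2$ with no constraint, so that the source moves with velocity $\nu$.

Consider first the basic protocol of [4] with velocity gain $k_0=4$, in a steady state that is affine in $t$. The slopes form an equilibrium of the static problem, so the $s$ component of every wave has slope $\nu$. Since $2\gamma_{ij}=\psi_{ij}-\phi_{ij}$, the $s$ components of all $\gamma_{ij}$ sum to $-\frac12\nu\sum T_{ij}$. Summing the agents' equations and using $x_i=s_i-\nu$ gives

$$\frac15\sum_i(x_i-z^*)=-\Big(k_0+1+\frac1{10}\sum T_{ij}\Big)\nu=-(5.23+0.8\,T_0)\,\nu.$$

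Now use (6), (7) with $q=1$, which needs five vectors per directed link. Here $\sigma=(0,-0.05,-0.15,-0.1,-0.2)$ and $\nu_j=\nu/5$. By (20), the errors of the five agents converge to

$$-0.1\nu,\qquad-0.05\nu,\qquad0.05\nu,\qquad0,\qquad0.1\nu.$$

These limits have zero mean and do not depend on $T_0$. They all vanish if the two delays of each link are made equal.

## VII. Conclusion

Under Assumptions 1–3 and symmetric delays, echoes allow a linear anti-delay protocol to follow a moving constrained optimizer to any order without measuring a delay. On trees, the constant-velocity error left by asymmetric delays is minimax. No linear protocol tracks a sinusoid over an interval of delays, and the trackable polynomial degree obeys a barrier that is sharp for a single link. Two questions remain open: whether the logarithm in (8) is necessary for general problems, and how the constants in Theorem 1 must grow with the delays.
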